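\documentclass[twoside,11pt,leqno]{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\one}{{\bf 1}}
\newcommand{\kk}{{\bf k}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}

\begin{center}
{\Large \sc The inhomogeneous $J$--function up to twice\\[.05in]
the harmonic mean of the intensity}\\[.3in]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\footnotesize
\noindent{\bf Abstract}\\
The inhomogeneous $J$-function is a power series evaluated at the infimum of
the intensity. Van Lieshout represented it as a ratio of generating
functionals, provided this infimum is positive. We remove that proviso and
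show that the infimum may be replaced by any level up to twice a harmonic mean
of the intensity. The new representation averages generating functionals over
explicit complex test functions of modulus at most one, and needs weaker
convergence conditions. The threshold is exact for every intensity on a compact
window and every periodic intensity: beyond it, the series need not have a
meromorphic continuation, and there is neither a bounded representation nor a
uniformly consistent estimator.\\[0.1in]
{\em Keywords \& Phrases:} conjugate function, generating functional, harmonic
mean, intensity-reweighted moment stationarity, $J$-function, Poisson cluster
process, thinning.\\
{\em Mathematics Subject Classification:} 60G55, 60D05, 62M30.
}
\end{quote}

\section{Introduction}

An exploratory analysis of a point pattern has to separate variation in the
intensity from interaction between the points. At second order this is done by
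the inhomogeneous $K$-function of Baddeley {\em et al.\/} \cite{BMW}. To
capture interactions of all orders, Van Lieshout \cite{L11} extended the
$J$-function of \cite{LB} to processes with translation invariant correlation
functions. Her main theorem expresses this statistic as a ratio of generating
functionals, which makes it possible to estimate it. Versions have since been
given for space time and marked point processes \cite{CL15,CL16}, random
measures \cite{L18} and linear networks \cite{CMM}.

To our knowledge, all these results assume that the intensity $\lambda$ has a
positive infimum $\bar\lambda$. In effect, the pattern is thinned until its
intensity equals $\bar\lambda$ everywhere. Cronie and Van Lieshout \cite{CL16}
note that any {\em smaller\/} positive level will do too. Thus one sparsely
populated spot suppresses the higher order terms throughout the map, and if
$\bar\lambda=0$ nothing is left.

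Our aim is to find out how {\em large\/} the level can be. The answer is twice
a harmonic mean of $\lambda$, which is positive as soon as $1/\lambda$ is
locally integrable. This holds even if $\lambda$ vanishes somewhere in every
ball of the radius under study, so that no thinning makes the process
homogeneous on such a ball.

For a constant intensity, the factor two has well known analogues in
extrapolation from sampled data, see Good and Toulmin \cite{GT} and Dvir
{\em et al.\/} \cite{DRWY}. In that setting, complex analysis on tangent discs
was used by Moitra and Saks \cite{MS} and by Polyanskiy {\em et al.\/}
\cite{PSW}, who also derive lower bounds from signed perturbations. The analytic
discs from which we obtain the harmonic mean are a classical device, related to
Bochner's tube theorem \cite{Boch} and used in the complex interpolation of
families of spaces \cite{CCRSW}. As far as we know, their use for point
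processes and the resulting threshold are new.

Sections~\ref{S:prelim} and \ref{S:stats} collect notation and state the
earlier theorem. The representation is proved in Section~\ref{S:J} and its
optimality in Section~\ref{S:opt}. Section~\ref{S:theo} works out examples,
Section~\ref{S:estim} treats estimation, and a summary concludes.

\section{Preliminaries and notation}
\label{S:prelim}

Let $X$ be a simple point process on $\R^d$ that has a locally integrable Borel
intensity function $\lambda:\R^d\to(0,\infty)$ and a second order product
density. We allow $\bar\lambda=\inf\lambda$ to be zero. When the $n$-th order
product density $\rho^{(n)}$ exists, write
\begin{equation}
\label{e:xi}
g_n(x_1,\dots,x_n)=\frac{\rho^{(n)}(x_1,\dots,x_n)}
{\lambda(x_1)\cdots\lambda(x_n)}
=\sum_{\Pi}\prod_{I\in\Pi}\xi_{|I|}(x_i:i\in I),
\end{equation}
where $\Pi$ runs through the partitions of $\{1,\dots,n\}$. This defines the
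{\em $n$-point correlation functions\/} $\xi_n$ recursively, and
$\xi_n\prod_i\lambda(x_i)$ is the density of the $n$-th factorial cumulant
measure. We call $X$ {\em intensity-reweighted moment stationary\/} (IRMS) if
all $g_n$ exist and have locally integrable, translation invariant versions.
This is the notion of \cite{L11} without the requirement $\bar\lambda>0$.

Denote the reduced Palm distribution at $b$ by $\PP^{!b}$. By the
Campbell--Mecke formula, there is a Borel set $A\subseteq\R^d$ with null
complement such that, for $b\in A$, $\PP^{!b}$ has product density
$\rho^{(n+1)}(b,\cdot)/\lambda(b)$ whenever $\rho^{(n+1)}$ exists. For
measurable $w:\R^d\to\C$ with $|w|\le1$ and $w=1$ off a bounded set, the
{\em generating functionals\/} are
\[
G(w)=\EE\prod_{x\in X}w(x),\qquad G^{!b}(w)=\EE^{!b}\prod_{x\in X}w(x).
\]
They have modulus at most one. For $b\in A$, neither is affected by changing
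$w$ on a Lebesgue null set.

For $r>0$, let $D(r)=\{s\in\C:|s-r|<r\}$, with closure $\bar D(r)$. These discs
increase with $r$, and for $s\neq0$
\begin{equation}
\label{e:disc}
s\in\bar D(r)\iff|1-s/r|\le1\iff\re(1/s)\ge1/(2r),
\end{equation}
with strict inequalities for $D(r)$.

Finally, let $\sigma$ be the uniform probability measure on $[0,2\pi)$. For
integrable $y\ge0$, the {\em Herglotz integral\/}
\[
H(\zeta)=\int\frac{e^{i\theta}+\zeta}{e^{i\theta}-\zeta}\,y_\theta\,
d\sigma(\theta),\qquad|\zeta|<1,
\]
is analytic, with $\re H\ge0$ and $H(0)=\int y\,d\sigma$. For almost every
$\theta$ it has a finite radial limit $y_\theta+i\tilde y_\theta$ at
$e^{i\theta}$ \cite[Ch.~I and III]{Garn}. The real function $\tilde y$ is the
{\em conjugate\/} of $y$; we set it to zero where no finite limit exists.

\section{Summary statistics}
\label{S:stats}

Fix $t>0$ and write $B=B(0,t)$ for the closed ball. For an IRMS process, put
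\[
m_n(t)=\int_{B^n}g_n(x)\,dx,\quad
m^!_n(t)=\int_{B^n}g_{n+1}(0,x)\,dx,\quad
J_n(t)=\int_{B^n}\xi_{n+1}(0,x)\,dx,
\]
all equal to one for $n=0$, and consider the formal power series
\[
P_t(z)=\sum_{n\ge0}\frac{(-z)^n}{n!}m_n(t),\quad
Q_t(z)=\sum_{n\ge0}\frac{(-z)^n}{n!}m^!_n(t),\quad
J(t;z)=\sum_{n\ge0}\frac{(-z)^n}{n!}J_n(t).
\]
We call $z$ the {\em level}. Singling out the block of the origin in
(\ref{e:xi}), as in \cite{L11}, gives $m_n^!=\sum_k\binom nkJ_km_{n-k}$, that
is,
\begin{equation}
\label{e:formal}
Q_t(z)=J(t;z)\,P_t(z).
\end{equation}
For a stationary process, subject to convergence, $1-P_t(\lambda)$ is the empty
space function and $1-Q_t(\lambda)$ the nearest neighbour distance distribution
function. In general, Van Lieshout defines
$J_{\rm inhom}(t)=J(t;\bar\lambda)$ and proves the following
\cite[Thm.~1]{L11}. If $\bar\lambda>0$ and the radii of convergence of $P_t$ and
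$J(t;\cdot)$ both exceed $\bar\lambda$, then for almost all $b$
\begin{equation}
\label{e:old}
J_{\rm inhom}(t)=\frac{G^{!b}\bigl(1-\bar\lambda\,1_{B(b,t)}/\lambda\bigr)}
{G\bigl(1-\bar\lambda\,1_{B}/\lambda\bigr)},
\end{equation}
provided the denominator is non-zero.

One might simply substitute a higher level $z$ for $\bar\lambda$ in
(\ref{e:old}). However, the factors $1-z/\lambda(x)$ exceed one in modulus
wherever $\lambda(x)<z/2$, and their product can fail to be integrable for every
$b$, see Section~\ref{S:cox}. Different test functions are needed.

\section{Inhomogeneous $J$-function}
\label{S:J}

By (\ref{e:disc}), the constraint $|1-v/\lambda|\le1$ is linear in $1/v$ and
$1/\lambda$. This suggests averaging $1/\lambda$ over several positions of the
ball.

\begin{defn}
\label{d:design}
A {\em design\/} is a Borel map $a:\theta\mapsto a_\theta$ from $[0,2\pi)$ to
$\R^d$. It is {\em regular\/} if $a_\theta\in A$ for almost all $\theta$. For
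$x\in B$, set
\[
y_\theta(x)=\frac1{\lambda(a_\theta+x)},\qquad
\bar y(x)=\int y_\theta(x)\,d\sigma(\theta).
\]
The {\em harmonic level\/} of the design is
$h_a(t)=\essinf_{x\in B}1/\bar y(x)$. The harmonic level $h_W(t)$ of a closed
set $W$ is the supremum of $h_a(t)$ over the designs with values in
$W_{\ominus t}=\{b:B(b,t)\subseteq W\}$, or zero if there are none.
\end{defn}

Every probability measure on $\R^d$ is the law of some design under $\sigma$,
and $h_a(t)$ depends on this law only. Designs with an absolutely continuous
law are regular. For compact $W$ with $|W_{\ominus t}|>0$, the uniform law on
$W_{\ominus t}$ gives
\begin{equation}
\label{e:harm}
h_W(t)\ \ge\ h_a(t)\ \ge\ |W_{\ominus t}|\Big/\int_W\frac{dx}{\lambda(x)},
\end{equation}
which is the harmonic mean of $\lambda$ over $W$ up to an edge factor. Next, let
$\lambda$ be periodic under a lattice of full rank, with harmonic mean
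$\lambda_H$ over a cell. The uniform law on a cell gives $h_a(t)=\lambda_H$ for
all $t$. If $B$ contains a cell, then $h_{\R^d}(t)=\lambda_H$, because $\bar y$
averages to $1/\lambda_H$ over that cell for any design.

Fix a design with $h_a(t)>0$. The set $B_a=\{x\in B:\bar y(x)\le1/h_a(t)\}$ has
full measure in $B$. For $x\in B_a$, let $\tilde y_\theta(x)$ be the conjugate of
$\theta\mapsto y_\theta(x)$, and for $z\in\bar D(h_a(t))\setminus\{0\}$ put
\begin{equation}
\label{e:test}
k_\theta(x)=\frac{y_\theta(x)+i\tilde y_\theta(x)-\bar y(x)}2,\qquad
v_\theta(x)=\frac1{1/z+k_\theta(x)}.
\end{equation}
Set $v_\theta=0$ off $B_a$ and
\[
u_\theta(x)=v_\theta(x-a_\theta)/\lambda(x),\qquad x\in\R^d.
\]
These functions are jointly measurable in $(\theta,x)$ and depend on the
process through $\lambda$ only.

\begin{lem}
\label{l:mean}
{\rm(i)} We have $|1-u_\theta|\le1$. If $z\in D(h_a(t))$, then moreover
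$|v_\theta|\le\varrho(z):=[\re(1/z)-1/(2h_a(t))]^{-1}$.

{\rm(ii)} If $x_1,\dots,x_n\in B_a$ and $\re c_j>1/(2h_a(t))$ for all $j$, then
\[
\int\prod_{j=1}^n\frac1{c_j+k_\theta(x_j)}\,d\sigma(\theta)
=\prod_{j=1}^n\frac1{c_j}.
\]
\end{lem}

\begin{proof}
On $B_a$,
$\re(1/z+k_\theta)\ge\re(1/z)-1/(2h_a(t))+y_\theta/2\ge y_\theta/2>0$. Together
with (\ref{e:disc}), this gives (i). For (ii), let $H_j$ be the Herglotz
integral of $\theta\mapsto y_\theta(x_j)$. The function
$\prod_j[c_j+(H_j(\zeta)-\bar y(x_j))/2]^{-1}$ is analytic and bounded on the unit
disc, since the $j$-th bracket has real part at least $\re c_j-1/(2h_a(t))$. Its
mean over each circle $|\zeta|=r<1$ is its value $\prod_j1/c_j$ at zero. Now let
$r\uparrow1$ and use bounded convergence.
\end{proof}

By part (i), we may define
\[
P^a_t(z)=\int G(1-u_\theta)\,d\sigma(\theta),\qquad
Q^a_t(z)=\int G^{!a_\theta}(1-u_\theta)\,d\sigma(\theta).
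\]
These are means of finite products that are bounded by one, analytic in $z$ on
$D(h_a(t))$ and continuous on $\bar D(h_a(t))\setminus\{0\}$. Hence $P^a_t$ and
$Q^a_t$ have the same three properties.

\begin{thm}
\label{t:main}
Let $X$ be IRMS, and assume that
\begin{equation}
\label{e:growth}
\text{$P_t$ and $J(t;\cdot)$ have positive radii of convergence.}
\end{equation}
Let $a$ be a design with $h_a(t)>0$. Then $P_t^a$ is the analytic continuation
of $P_t$ to $D(h_a(t))$. If $a$ is regular, $Q^a_t$ is that of $Q_t$, and
$J(t;\cdot)$ has the meromorphic continuation
\begin{equation}
\label{e:main}
J(t;z)=\frac{\int G^{!a_\theta}(1-u_\theta)\,d\sigma(\theta)}
{\int G(1-u_\theta)\,d\sigma(\theta)}.
\end{equation}
At every level $0<z\le2h_a(t)$ at which the series $J(t;z)$ converges and the
denominator is non-zero, the sum of the series is given by (\ref{e:main}).
\end{thm}

For a constant design $a_\theta\equiv b$, we have $k_\theta=0$,
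$u_\theta=z1_{B(b,t)}/\lambda$ almost everywhere and $h_a(t)\ge\bar\lambda$. Taking
$z=\bar\lambda$, with $b\in A$ in the numerator and $b=0$ in the denominator,
we recover (\ref{e:old}). Even in this case less is assumed, since $P_t$ may
diverge at $\bar\lambda$. By (\ref{e:harm}), the theorem applies at every range
$t$ as soon as $1/\lambda$ is locally integrable and (\ref{e:growth}) holds. Note
that at levels above $\bar\lambda$ the denominator need not be a probability.

\begin{proof}
Consider finitely many $u_j\in\C$ with $|1-u_j|\le1$. By convexity,
$|1-su_j|\le1$ for $0\le s\le1$. On this interval the $n$-th derivative of
$s\mapsto\prod_j(1-su_j)$ is therefore bounded by
$\sum^{\neq}|u_{j_1}\cdots u_{j_n}|$, the sum being over $n$-tuples of distinct
indices. Taylor's formula yields
\[
\Bigl|\prod_j(1-u_j)-\sum_{l<n}\frac{(-1)^l}{l!}
{\sum}^{\neq}u_{j_1}\cdots u_{j_l}\Bigr|
\le\frac1{n!}{\sum}^{\neq}|u_{j_1}\cdots u_{j_n}|.
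\]
Let $z\in D(h_a(t))$ and apply this to the numbers $u_\theta(x)$, $x\in X$. By
translation invariance,
\[
\EE{\sum_{x_1,\dots,x_l\in X}}^{\!\!\!\!\!\neq}\ \prod_{j=1}^lu_\theta(x_j)
=\int_{B^l}g_l(x)\prod_{j=1}^lv_\theta(x_j)\,dx.
\]
By Fubini's theorem and Lemma~\ref{l:mean}(ii) with $c_j=1/z$, the $\sigma$-mean
of the right hand side is $z^lm_l(t)$. The remainder is bounded in the same way
by means of Lemma~\ref{l:mean}(i). Thus, for all $n$,
\begin{equation}
\label{e:taylor}
\Bigl|P^a_t(z)-\sum_{l<n}\frac{(-z)^l}{l!}m_l(t)\Bigr|
\le\frac{\varrho(z)^n}{n!}\,m_n(t).
\end{equation}
For $a_\theta\in A$, the same computation under $\PP^{!a_\theta}$ replaces $g_l$ by
$g_{l+1}(0,\cdot)$. So for a regular design, (\ref{e:taylor}) also holds for
$Q^a_t$ and the $m^!_l(t)$.

So far (\ref{e:growth}) has not been used. In view of (\ref{e:formal}), it is
equivalent to a bound $m_n(t)+m_n^!(t)\le C^nn!$, $n\ge1$. Since
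$\varrho(z)\to0$ as $z\downarrow0$, letting $n\to\infty$ in (\ref{e:taylor}) shows
that $P^a_t(z)=P_t(z)$ and $Q^a_t(z)=Q_t(z)$ for small $z>0$. In particular,
$P^a_t$ does not vanish identically. By (\ref{e:formal}) and the identity theorem,
$Q^a_t=J(t;\cdot)P^a_t$ on the intersection of $D(h_a(t))$ with the open disc of
convergence of $J(t;\cdot)$. This proves (\ref{e:main}). If the series converges
at $z\in(0,2h_a(t)]$, the identity holds on $(0,z)$, and it extends to $z$ by
Abel's limit theorem and the continuity of $P_t^a$ and $Q_t^a$.
\end{proof}

\begin{cor}
\label{c:W}
Let $X$ be IRMS and satisfy (\ref{e:growth}), and let $W$ be closed with
$0<h_W(t)<\infty$. Then $P_t$ and $Q_t$ continue analytically to $D(h_W(t))$ with
modulus at most one, and $J(t;\cdot)$ continues meromorphically to this disc.
\end{cor}

\begin{proof}
The discs are nested, so it suffices to continue $Q_t$ to $D(h_a(t))$ for a
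design $a$ that may not be regular. Let $0<s<t$. By Fubini's theorem, the
shifted design $a+b$ is regular for some $b\in B(0,t-s)$, and
$h_{a+b}(s)\ge h_a(t)$. As $m_n$ and $m_n^!$ increase with the range,
Theorem~\ref{t:main} applies at range $s$ and continues $Q_s$ to $D(h_a(t))$ with
modulus at most one. For small $z>0$, $Q_s(z)\to Q_t(z)$ as $s\uparrow t$ by
dominated convergence. Vitali's theorem completes the proof.
\end{proof}

If stationarity is imposed on distributions instead of moments, no growth
condition is needed for the ratio in (\ref{e:main}) to be a characteristic of the
process. Call a measurable function $v$ that vanishes off $B$ {\em admissible
at\/} $b$ if $v(x)\in\bar D(\lambda(b+x))$ for all $x$, and in that case write
\[
L_b(v)=G(1-v(\cdot-b)/\lambda),\qquad L^!_b(v)=G^{!b}(1-v(\cdot-b)/\lambda).
\]
We say that $X$ is {\em intensity-reweighted stationary\/} at range $t$ if $A$ can
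be chosen so that $L_b(v)=L_{b'}(v)$ and $L^!_b(v)=L^!_{b'}(v)$ whenever
$b,b'\in A$ and $v$ is admissible at both. In words, the patterns seen from $b$
and from $b'$ have the same law once each is thinned to the smaller of the two
intensities.

\begin{thm}
\label{t:free}
Let $X$ be intensity-reweighted stationary at range $t$. For any two regular
designs $a$ and $a'$ with positive harmonic levels, $P_t^a=P_t^{a'}$ and
$Q_t^a=Q_t^{a'}$ on their common domain. If $X$ is also IRMS, the series
$J(t;z)$ is the asymptotic expansion of $Q^a_t(z)/P^a_t(z)$ as $z\downarrow0$.
\end{thm}

\begin{proof}
Mark the objects belonging to $a'$ by a prime. Take $z>0$ such that
$2/z>1/h_a(t)+1/h_{a'}(t)$, and set
\[
v_{\theta\theta'}=(1/z+k_\theta+k'_{\theta'})^{-1}
\]
on $B_a\cap B_{a'}$ and zero elsewhere. On this set,
$\re(1/v_{\theta\theta'})\ge(y_\theta+y'_{\theta'})/2$. Hence $v_{\theta\theta'}$
is admissible at both $a_\theta$ and $a'_{\theta'}$, and
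\[
L_{a_\theta}(v_{\theta\theta'})=L_{a'_{\theta'}}(v_{\theta\theta'})
\]
for almost all $(\theta,\theta')$. Integrate the left hand side over $\theta'$.
For each realisation, multiply out the finite product and apply
Lemma~\ref{l:mean}(ii) to $a'$ with $c_j=1/z+k_\theta(x_j)$. The result is
$L_{a_\theta}(v_\theta)$, whose mean over $\theta$ is $P_t^a(z)$. By symmetry, the
double integral of the right hand side is $P_t^{a'}(z)$. The same argument applies
to $L^!$, and both identities extend to the common domain by analyticity and
continuity. The last claim follows from (\ref{e:formal}) and (\ref{e:taylor}),
since $\varrho(z)/z\to1$.
\end{proof}

\section{Optimality}
\label{S:opt}

In this section, either $W$ is compact and $\lambda:W\to(0,\infty)$ is integrable,
or $W=\R^d$ and $\lambda$ is positive, locally integrable and periodic under a
lattice of full rank. Observe that $h_W(t)$ involves the values of $\lambda$ on
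$W$ only.

\begin{thm}
\label{t:opt}
Let $z>2h_W(t)$. There is an $\eta>0$ such that, with $\lambda=\eta$ off $W$, the
following hold.
\begin{itemize}
\item[\rm(a)] There is an IRMS process with intensity $\lambda$ that satisfies
(\ref{e:growth}) and for which $J(t;\cdot)$ continues analytically along $[0,z)$
but is not meromorphic at $z$.
\item[\rm(b)] There are IRMS processes $X_N$ with intensity $\lambda$, for which
$P_t$, $Q_t$ and $J(t;\cdot)$ are entire, such that $J(t;z)\to-\infty$ and
$P_t(z)\to\infty$ as $N\to\infty$. Yet $g_2\to1$ uniformly, and on every bounded
set $X_N$ tends in total variation to the Poisson process with intensity
$\lambda$.
\end{itemize}
\end{thm}

By (a), the radius in Corollary~\ref{c:W} cannot be increased. By (b), no formula
of the type (\ref{e:main}) holds at level $z$, even if all series are assumed to
converge everywhere. Indeed, suppose that for all such processes with intensity
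$\lambda$
\[
J(t;z)\,\EE\,\Phi(X)=\int\EE^{!b}\,\Phi'(b,X)\,d\nu(b),
\]
where $\nu$ is a finite measure, $\Phi$ and $\Phi'$ are bounded, and $\Phi$ depends
on a bounded region only and has non-zero mean for the Poisson process. Along
$X_N$, the right hand side would be bounded and the left hand side unbounded.

\begin{proof}
We separate the level $z$ from the admissible functions by a polynomial, and turn
its powers into Poisson cluster processes. Fix $c$ with $2/z<c<1/h_W(t)$.

\medskip\noindent{\em Step 1: duality.}
For a cube $C$, let $\ell^W_C(b)$ be the mean of $\lambda1_W$ over $C+b$; it is
continuous in $b$. We claim that there are closed cubes $C_1\ni0,C_2,\dots,C_M$ in
the interior of $B$, weights $\mu_j>0$ with sum one, and $\eta>0$ such that
\begin{equation}
\label{e:dual}
\sum_{j=1}^M\frac{\mu_j}{\ell^W_{C_j}(b)+2\eta}\ge c\qquad\text{for all }b\in\R^d.
\end{equation}
In both settings there is a compact set $V$ such that each of the functions
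$(\lambda1_W)(b+\cdot)$ on $B$ already occurs for some $b\in V$. Let
${\cal C}_n$ consist of the closed dyadic cubes of side $2^{-n}$ in the interior
of $B$, with $n$ so large that one of them contains the origin. The vectors
$\bigl(1/(\ell^W_C(b)+1/n)\bigr)_{C\in{\cal C}_n}$, $b\in V$, have a compact convex
hull. Suppose that, for some $n$, it misses the set of vectors with all
coordinates at most $c$. Strict separation then gives non-negative weights for
which (\ref{e:dual}) holds with $2\eta=1/n$ and a constant larger than $c$. A small
perturbation makes the weights positive.

Otherwise, for each large $n$ there is a probability measure $\nu_n$ on $V$ with
\[
\int\frac{d\nu_n(b)}{\ell_C^W(b)+1/n}\le c
\]
for all $C\in{\cal C}_n$. By Jensen's inequality the same is true for
$C\in{\cal C}_l$, $l\le n$. Let $\nu$ be a weak limit point of the $\nu_n$. Then
$\int(\ell^W_C+\varepsilon)^{-1}d\nu\le c$ for all $\varepsilon>0$ and
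$C\in\bigcup_l{\cal C}_l$, hence also for $\varepsilon=0$. Let $C$ shrink to $x$.
Lebesgue's differentiation theorem, Fubini's theorem and Fatou's lemma give
\[
\int\frac{d\nu(b)}{(\lambda1_W)(b+x)}\le c\qquad\text{for almost all }x\in B.
\]
In particular, $\nu$-almost every $b$ satisfies $b+x\in W$ for almost all
$x\in B$. As $W$ is closed, $\nu$ is concentrated on $W_{\ominus t}$. A design with
law $\nu$ thus has harmonic level at least $1/c>h_W(t)$. This contradiction
proves (\ref{e:dual}).

\medskip\noindent{\em Step 2: a separating polynomial.}
Set $\lambda=\eta$ off $W$, and let $\ell_j(b)$ be the mean of $\lambda$ over
$C_j+b$. Then $\ell_j\le\ell^W_{C_j}+\eta$. The $\ell_j$ are continuous and
positive and take all their values on $V$, so
$0<\ell_-\le\ell_j\le\ell_+<\infty$ for some constants $\ell_\pm$. Define
\[
K=\bigcup_{b\in\R^d}\prod_{j=1}^M\bar D(\ell_j(b)),\qquad
f(s)=\Bigl(\sum_{j=1}^M\frac{\mu_j}{s_j+\eta}\Bigr)^{-1}.
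\]
The function $f$ is analytic where all $\re s_j>-\eta$. If
$s_j\in\bar D(\ell_j(b))$, then $s_j+\eta\in\bar D(\ell^W_{C_j}(b)+2\eta)$. So, by
(\ref{e:disc}) and (\ref{e:dual}), $\re(1/f)\ge c/2$ and $|f|\le2/c<z$ on $K$. On the
other hand, $f(z\one)=z+\eta$ for $\one=(1,\dots,1)$, and $f$ and all
$\partial_jf$ are positive on $[0,z]^M$.

Let $R=\max(\ell_+,z)$. The Taylor series of $f$ at $R\one$ has real coefficients
and converges on the polydisc of radius $R+\eta$. It therefore converges
uniformly, with its derivatives, on $\bar D(R)^M\supseteq K\cup[0,z]^M$. Dividing a
Taylor polynomial of high degree by its value at $z\one$, we obtain a real
polynomial $q$ and $r\in(0,1)$ with
\begin{equation}
\label{e:q}
|q|\le r\ \text{on }K,\qquad q(z\one)=1,\qquad
q>0\ \text{and}\ \partial_jq>0\ \text{on }[0,z]^M.
\end{equation}

\medskip\noindent{\em Step 3: cluster sizes.}
For $N\ge1$, the polynomial $\phi_N(s)=s_1^2q(s)^N$ has degree
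$\Delta_N=2+N\deg q$. For given $b$, substitute $s_j=\ell_j(b)(1-\omega_j)$ and
expand:
\[
\phi_N(s)=\sum_{\kk\in\N_0^M}\phi_{N,\kk}(b)\,\omega^\kk.
\]
The coefficients are real and vanish unless all $k_j\le\Delta_N$. By (\ref{e:q})
and Cauchy's estimate on the unit polydisc, $|\phi_{N,\kk}(b)|\le4\ell_+^2r^N$.

To compensate for negative coefficients, let $\tau$ be uniform on $[0,T_N]^M$,
where $T_N=2(\Delta_N+1)/\ell_-$. Under the same substitution,
$\EE e^{-\tau\cdot s}=\sum_\kk p_{N,\kk}(b)\,\omega^\kk$ with the mixed Poisson
probabilities
\[
p_{N,\kk}(b)=\prod_{j=1}^M\frac1{T_N\ell_j(b)}
\int_0^{T_N\ell_j(b)}\frac{x^{k_j}e^{-x}}{k_j!}\,dx.
\]
If $k_j\le\Delta_N$, the $j$-th integral is at least $1/2$, by Markov's inequality
for a gamma variable with mean $k_j+1$. Hence, with
$\kappa_N=4\ell_+^2r^N(2T_N\ell_+)^M$,
\[
\gamma_{N,\kk}(b):=\kappa_Np_{N,\kk}(b)+\phi_{N,\kk}(b)
\in[0,2\kappa_Np_{N,\kk}(b)].
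\]
Since $\phi_N(0)=0$, for all $b$ and all $\omega\in\C^M$
\begin{equation}
\label{e:psi}
\sum_\kk\gamma_{N,\kk}(b)(\omega^\kk-1)
=\psi_N(s):=\kappa_N(\EE e^{-\tau\cdot s}-1)+\phi_N(s).
\end{equation}
Crucially, the entire function $\psi_N$ does not depend on $b$, and $\kappa_N$
decays exponentially while $T_N$ grows linearly.

We use two combinations $\psi=\sum_N\alpha_N\psi_N$. For (a) take
$\alpha_N=\varepsilon N^{-3}$ with $\varepsilon>0$ small, and for (b) the single
term $\psi=N\psi_N$ with $N$ large. In both cases
\[
\delta:=-\sum_j\partial_j\psi(0)=\sum_N\alpha_N\kappa_NMT_N/2<1,
\]
and in case (b) $\delta\to0$ as $N\to\infty$. Where all $\re s_j>-\varepsilon'$,
the first term of $\psi_N$ is bounded by $\kappa_N(1+e^{M\varepsilon'T_N})$, which
is summable for small $\varepsilon'>0$. So in case (a)
\begin{equation}
\label{e:chi}
\psi(s)=\psi^\circ(s)+\varepsilon s_1^2\,\chi(q(s)),\qquad
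\chi(x)=\sum_{N\ge1}N^{-3}x^N,
\end{equation}
with $\psi^\circ$ analytic on a neighbourhood of $[0,z]^M$. As $0<q<1$ on
$[0,z)^M$, the series for $\psi$ converges locally uniformly on a complex
neighbourhood of $[0,z)^M$.

\medskip\noindent{\em Step 4: the process.}
Take a Poisson process of parents $(b,\kk)\in\R^d\times\N_0^M$ with intensity
$\sum_N\alpha_N\gamma_{N,\kk}(b)$. Its rate per unit volume is at most
$2\sum_N\alpha_N\kappa_N<\infty$. For each $j$, the parent $(b,\kk)$ places $k_j$
independent points with density $\lambda(x)e_j(x-b)/\ell_j(b)$, where
$e_j=1_{C_j}/|C_j|$. Let $X$ consist of these points and an independent Poisson
process with intensity $(1-\delta)\lambda$. It is locally finite and simple.

The $n$-th factorial cumulant measure of a Poisson cluster process is the
integral, against the intensity of the parents, of the $n$-th factorial moment
measure of a cluster \cite[Sect.~6.3]{DVJ}. Here the latter has density
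\[
\sum_{j_1,\dots,j_n}
\bigl(\partial_{j_1}\cdots\partial_{j_n}\omega^\kk\bigr)\big|_{\omega=\one}\
\prod_{i=1}^n\frac{\lambda(x_i)\,e_{j_i}(x_i-b)}{\ell_{j_i}(b)}.
\]
Differentiating (\ref{e:psi}) in $\omega_j$ produces a factor $-\ell_j(b)$, so the
denominators cancel upon summation over $\kk$. For $n=1$ we find that the clusters
have intensity $\delta\lambda$, so that $X$ has intensity $\lambda$. For $n\ge2$,
\begin{equation}
\label{e:xin}
\xi_n(x_1,\dots,x_n)=(-1)^n\sum_{j_1,\dots,j_n}
\partial_{j_1}\cdots\partial_{j_n}\psi(0)\int\prod_{i=1}^ne_{j_i}(x_i-b)\,db.
\end{equation}
These functions are bounded and translation invariant, so $X$ is IRMS.

Put $\beta_j(b)=\int_Be_j(x-b)\,dx\in[0,1]$; the vector $\beta(b)$ vanishes off a
compact set. Insert (\ref{e:xin}) in the definition of $J$ and in the formal
identity $\log P_t(\zeta)=\sum_{n\ge1}\frac{(-\zeta)^n}{n!}\int_{B^n}\xi_n$, which
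follows from (\ref{e:xi}). Summing the Taylor series of $\psi$ gives
\begin{align}
J(t;\zeta)&=1-\delta-\sum_j\int e_j(-b)\,\partial_j\psi(\zeta\beta(b))\,db,
\label{e:Jpsi}\\
P_t(\zeta)&=\exp\Bigl[-(1-\delta)\zeta|B|+\int\psi(\zeta\beta(b))\,db\Bigr],
\label{e:Ppsi}
\end{align}
for small $\zeta$ in case (a) and for all $\zeta$ in case (b). Thus
(\ref{e:growth}) holds, and in case (b) all three series are entire.

\medskip\noindent{\em Step 5: conclusion.}
The set $U=\{b:\beta(b)=\one\}$ is a neighbourhood of the origin. Since $0\in C_1$,
the number $c_0=\int_Ue_1(-b)\,db$ is positive.

In case (a), (\ref{e:Jpsi}) continues $J(t;\cdot)$ along $[0,z)$. It is bounded
there, because $\chi$ and $\chi'$ are bounded on $[0,1)$. By (\ref{e:chi}), on
$[0,z)^M$
\[
\partial_i\partial_j\psi
=\varepsilon s_1^2\,\chi''(q)\,\partial_iq\,\partial_jq+O(1),
\]
and the first term is non-negative by (\ref{e:q}). Differentiate (\ref{e:Jpsi}) and
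retain only the contribution of $i=j=1$ and $b\in U$ to get
\[
-\frac{\partial}{\partial\zeta}J(t;\zeta)\ge
\varepsilon c_0\,\zeta^2\,\chi''(q(\zeta\one))\,\partial_1q(\zeta\one)^2-O(1).
\]
The right hand side tends to infinity as $\zeta\uparrow z$. A function that is
meromorphic at $z$ and bounded on $[0,z)$ has a bounded derivative near $z$. This
proves (a).

In case (b), $N\kappa_N(\EE e^{-\tau\cdot s}-1)$ and its derivatives of order one
and two tend to zero uniformly on $[0,z]^M$. On this cube $\phi_N\ge0$ and
$\partial_j\phi_N\ge0$, while $\phi_N(z\one)=z^2$ and $\partial_1\phi_N(z\one)\ge2z$.
By (\ref{e:Jpsi}) and (\ref{e:Ppsi}),
\[
J(t;z)\le1-2zc_0N+o(1),\qquad\log P_t(z)\ge-z|B|+z^2|U|N+o(1).
\]
As $|q(0)|\le r$, all $\partial_i\partial_j\psi(0)$ tend to zero, so $\xi_2\to0$
uniformly by (\ref{e:xin}). Finally, couple $X_N$ to a Poisson process with
intensity $\lambda$ by sharing the component of intensity $(1-\delta)\lambda$. The
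two differ on a bounded set $S$ with probability at most
$2\delta\int_S\lambda\to0$.
\end{proof}

\section{Theoretical examples}
\label{S:theo}

\subsection{Periodic trends}

Suppose that $1/\lambda(x)=y(x_1)$ has period $2\pi$ in the first coordinate and
finite mean $1/\lambda_H$. The design $a_\theta=b+(\theta,0,\dots,0)$ is regular for
almost all $b$ and has harmonic level $\lambda_H$. On $B(a_\theta,t)$,
\[
1-u_\theta(x)=\frac{2/z-1/\lambda_H-y(x_1)+i\tilde y(x_1)}
{2/z-1/\lambda_H+y(x_1)+i\tilde y(x_1)},\qquad0<z\le2\lambda_H,
\]
so each point carries a single weight, whichever ball it is counted in.

For $\lambda(x)=\lambda_0(1+r\cos x_1)$, $0\le r<1$, the function $y$ is a multiple
of a Poisson kernel, $\lambda_H=\lambda_0\sqrt{1-r^2}$ and
$\tilde y=-y\,r\sin x_1/\sqrt{1-r^2}$. When $r=0.99$, the level can be raised to
$28\bar\lambda$.

For $\lambda(x)=|\tan(x_1/2)|^\alpha$ almost everywhere, $0<\alpha<1$, the Herglotz
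integral of $y$ is $((1+\zeta)/(1-\zeta))^\alpha/\cos(\pi\alpha/2)$. Hence
$\lambda_H=\cos(\pi\alpha/2)$ and
$\tilde y=y\tan(\pi\alpha/2)\,{\rm sign}(\sin x_1)$. Here the essential infimum of
$\lambda$ is zero on every ball of radius $t>\pi$, so that not even a local
version of (\ref{e:old}) is available.

\subsection{Location dependent thinning}

Let $X$ be an independent thinning, with retention probability $p(x)>0$, of a
stationary process $Y$ that has intensity $\lambda_0$ and a second order product
density. Then $L_b(v)=\EE\prod_{x\in Y}(1-v(x)/\lambda_0)$, and $L^!_b(v)$ is the
same expectation under the reduced Palm distribution of $Y$ at the origin. So
Theorem~\ref{t:free} applies. Multiplying out the product and using
Lemma~\ref{l:mean}(ii), and continuity at $z=2h_a(t)$, we get
\[
P^a_t(z)=\EE\,(1-z/\lambda_0)^{\#(Y\cap B)},\qquad
Q^a_t(z)=\EE^{!0}(1-z/\lambda_0)^{\#(Y\cap B)}.
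\]
For $z=\lambda_0\inf p$ these formulae appear in \cite{L11}. If $p$ is periodic with
harmonic mean at least $1/2$, we may take $z=\lambda_0$. The ratio in (\ref{e:main})
is then the classical $J$-function of the {\em unthinned\/} process, even if
$\inf p=0$.

\subsection{Cox processes}
\label{S:cox}

Let $X$ be driven by $\lambda\Psi$, where $\Psi\ge0$ is a measurable stationary field
with unit mean and finite variance. Then $L_b(v)=\EE\exp(-\int v\Psi)$ and
$L_b^!(v)=\EE[\Psi(0)\exp(-\int v\Psi)]$, so Theorem~\ref{t:free} applies again.
Expanding the exponential for fixed $\Psi$ and using Lemma~\ref{l:mean},
\[
\frac{Q^a_t(z)}{P^a_t(z)}=\frac{\EE[\Psi(0)\exp(-z\int_B\Psi)]}
{\EE\exp(-z\int_B\Psi)},\qquad0<z\le2h_a(t).
\]
This includes log Gaussian Cox processes.

To see that the complex weights matter, let $\lambda$ be continuous and periodic,
let $t$ exceed the diameter of a cell, and let $2\bar\lambda<z\le2\lambda_H$. For
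small $\varepsilon>0$, every ball $B(b,t)$ contains a ball of radius $2\varepsilon$ on
which $z-2\lambda\ge\varepsilon$. Take
$\Psi=\sum_i\tau_i1_{B(b_i,\varepsilon)}/|B(0,\varepsilon)|$, where the $b_i$ form a
Poisson process of rate $\varepsilon$ and the $\tau_i$ are independent exponential
variables of rate $\varepsilon$. Condition (\ref{e:growth}) holds, because
$\int_B\Psi$ and $\Psi(0)$ have exponential moments of small order. However,
$\EE e^{\varepsilon\tau_i}=\infty$, and so for every $b$
\[
\EE\prod_{x\in X\cap B(b,t)}\Bigl|1-\frac z{\lambda(x)}\Bigr|
=\EE\exp\int_{B(b,t)}(|\lambda-z|-\lambda)\Psi=\infty.
\]

\subsection{Determinantal processes}

Let $X$ be determinantal with kernel $\sqrt{\lambda(x)}\,C(x-y)\sqrt{\lambda(y)}$,
where $C$ is continuous and positive definite with $C(0)=1$. It is IRMS with
$g_n=\det[C(x_i-x_j)]\in[0,1]$, so $P_t$ and $Q_t$ are entire. Moreover,
$P_t(z)=\det(I-zC_B)$, where $C_B$ is the operator on $L^2(B)$ with kernel $C(x-y)$.
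A Hermitian, locally trace class kernel defines a point process only if its
spectrum lies in $[0,1]$ \cite[Thm.~3]{Sosh}. Therefore
$\langle f,C_Bf\rangle\le\int_B|f|^2y_\theta$ for all $\theta$, and averaging gives
$\|C_B\|\le1/h_a(t)$. Thus $P_t$ has no zeros in $|z|<h_a(t)$, and the series
$J(t;z)$ itself converges at all levels below the harmonic one.

\section{Estimation}
\label{S:estim}

Suppose that $X$ is observed in a compact window $W$ on which $\lambda$ is known.
The function $h_W$ is non-increasing, so its right limit $h_W(t+)$ equals $h_W(t)$
for all but countably many $t$.

Let $0<z<2h_W(t+)$. Choose $s>t$ and a design $a'$ in $W_{\ominus s}$ with
$z<2h_{a'}(s)$. The convolution of its law with the uniform law on $B(0,s-t)$ has a
bounded density $\varphi$ that vanishes off $W_{\ominus t}$, and
\begin{equation}
\label{e:phi}
\int\frac{\varphi(b)}{\lambda(b+x)}\,db\le\frac1{h_{a'}(s)}<\frac2z
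\qquad\text{for all }x\in B.
\end{equation}
Atomless Borel probability measures on Euclidean spaces are isomorphic modulo null
sets, so there is a design $a$ with density $\varphi$ that has an almost everywhere
inverse $x\mapsto\theta(x)$. It is regular, and $z<2h_a(t)$. In analogy with the
minus sampling estimators of \cite{L11,CL16}, set
\[
\widehat P=\re\int\prod_{x\in X}(1-u_\theta(x))\,d\sigma(\theta),\qquad
\widehat Q=\re\sum_{x\in X}\frac{\varphi(x)}{\lambda(x)}
\prod_{x'\in X\setminus\{x\}}(1-u_{\theta(x)}(x')).
\]
Both are functions of $X\cap W$. For $\Gamma>1$ and $\varepsilon>0$, let ${\cal M}$ be
the class of IRMS processes with intensity $\lambda$ on $W$ that satisfy
(\ref{e:growth}) and $g_2\le\Gamma$, and for which $P_t$ and $Q_t$ continue
analytically along $[0,z]$ with $P_t(z)\ge\varepsilon$.

\begin{prop}
If $0<z<2h_W(t+)$, then $\widehat P$ and $\widehat Q$ are unbiased for $P_t(z)$ and
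$Q_t(z)$. The ratio of their means over $n$ independent replicates estimates
$J(t;z)$ with an error of order $n^{-1/2}$ in probability, uniformly over
${\cal M}$. If $z>2h_W(t)$, then for every $n$ and every estimator $\widehat J$ based
on $n$ replicates of $X\cap W$,
\[
\sup_{\cal M}\PP\bigl(|\widehat J-J(t;z)|>1\bigr)=1.
\]
\end{prop}

\begin{proof}
By Fubini's theorem and the Campbell--Mecke formula, the expectations are
$\re P^a_t(z)$ and $\re Q^a_t(z)$. By Theorem~\ref{t:main} these equal $P_t(z)$ and
$Q_t(z)$, since the series have real coefficients. Lemma~\ref{l:mean}(i) gives
$|\widehat P|\le1$ and
\[
\EE\,\widehat Q^2\le\EE\Bigl(\sum_{x\in X}\frac{\varphi(x)}{\lambda(x)}\Bigr)^2
\le\int\frac{\varphi^2}\lambda+\Gamma\le\frac{2\|\varphi\|_\infty}z+\Gamma,
\]
where we used (\ref{e:phi}) at $x=0$. As $|Q_t(z)|\le1$ and $P_t(z)\ge\varepsilon$, the
rate follows from Chebyshev's inequality.

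If $z>2h_W(t)$, the processes $X_N$ of Theorem~\ref{t:opt}(b) belong to ${\cal M}$ for
large $N$. Along this sequence the law of $\widehat J$ converges, whereas
$J(t;z)\to-\infty$.
\end{proof}

\section{Summary and extensions}

We have shown that a representation of the inhomogeneous $J$-function by
generating functionals does not require a positive lower bound on the intensity.
It extends to twice the harmonic level, which is also the exact limit for
meromorphic continuation and, except at countably many ranges, for uniformly
consistent estimation.

The proofs of Theorems~\ref{t:main} and \ref{t:free} do not use the shape of $B$. They
apply to any bounded Borel set of positive volume, and in particular to the space
time cylinders of \cite{CL15}. If $X$ has a conditional intensity, $\PP^{!b}$ has
density $\lambda(b;X)/\lambda(b)$ with respect to $\PP$ for almost all $b$. Inserting
this in (\ref{e:main}) carries \cite[Thm.~2]{L11} over to the new levels. We have not
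studied the effect of estimating $\lambda$, nor which design minimises the variance.

\end{document}
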